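# THE WANG-LANDAU ALGORITHM RESTARTED FROM A REFERENCE DISTRIBUTION: ERROR BOUNDS WITHOUT MIXING ASSUMPTIONS, AND UNIVERSALITY AMONG EQUILIBRIUM SAMPLERS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a version of the Wang-Landau algorithm that is repeatedly restarted from a reference distribution. The state space is general and is divided into finitely many strata. We assume that one stratum can be sampled exactly and that moves between strata are of Metropolis-Hastings type. No ergodicity is assumed. Given an effort parameter $T$, the algorithm stops after a number of steps that is nearly linear in $T$, polynomial in the number of strata and the inverse tolerance, and independent of the unknown normalizing constants. We show that it estimates these constants and samples each stratum, and that its error exceeds the tolerance by at most the mass hidden behind bottlenecks of the ideally weighted chain at scale $T$. In a second part we show that, up to a polynomial change of scale, the same mass is missed by every sampler whose moves are dominated by a multiple of the equilibrium flow. The restarted algorithm therefore matches each such sampler, on every instance, at polynomial cost. These samplers include the chain that knows the exact weights, stationary parallel tempering with frequent round trips, and sequential Monte Carlo when it does not badly underestimate any normalizing constant.

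*Key words and phrases:* Adaptive MCMC, Dirichlet form, multicanonical sampling, normalizing constants, regeneration, simulated tempering, Wang-Landau algorithm.

## 1. Introduction

Multicanonical sampling (Berg and Neuhaus (1992)), simulated tempering (Geyer and Thompson (1995)) and trans-dimensional MCMC (Green (1995)) share a difficulty. The sampler has to move between strata whose masses can differ by hundreds of orders of magnitude, and the weights that would balance them are the very masses one wants to compute. The algorithm of Wang and Landau (2001), WL for short, learns the weights during the run by penalizing each stratum when it is visited. Atchadé and Liu (2010) formulated it on a general union of spaces, which covers all three problems. They asked whether it is stable on unbounded spaces, and how efficient it is.

Much of the later theory is asymptotic. Liang, Liu and Carroll (2007) proved convergence with the weights confined to a compact set. Fort, Jourdain, Kuhn, Lelièvre and Stoltz (2015) removed the confinement for uniformly minorized kernels, and Jacob and Ryder (2014) showed that a flat histogram is reached on compact spaces. Fort et al. (2014) quantified the gain in a simple test case.

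Polynomial bounds are known for related methods under mixing hypotheses. Woodard, Schmidler and Huber (2009) bound the spectral gap of tempering when the weights are given. Jerrum, Sinclair and Vigoda (2004), Ge, Lee and Risteski (2018) and Chen, Vigoda and Yang (2026) learn weights along a sequence of problems, using mixing estimates for each member of the sequence. Huang, Mohanty, Rajaraman and Wu (2024) work with weak Poincaré inequalities along an annealing path, and Lee and Santana-Gijzen (2025) with local Poincaré inequalities and warm starts. The optimal annealing bounds of Guo, Liu, Yang, Yin and Zhang (2026) count calls to a Gibbs sampling oracle.

Such hypotheses can rarely be checked in the problems for which WL is used, and a spectral gap is destroyed by a single trap of negligible probability. The objective of this paper is to answer a question that does not presuppose them: *is a flat-histogram method, which has to learn its weights, as powerful as the other methods that could be run with the same moves?* We show that it is, up to polynomial factors, if the competitors stay near equilibrium and WL is given two additional features. The first is a restart from a reference stratum that can be sampled exactly. The second is a rule that temporarily closes a stratum whose weight has grown too much.

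There are two main results. Theorem 4.1 holds for any finite number $d+1$ of strata, any invariant kernel within strata and any Metropolis-Hastings moves between them. It bounds the error after about $d^3T/\varepsilon^2$ steps by a quantity $b_j(T)$, the *hidden mass* of stratum $j$, plus a multiple of $\varepsilon$. The number of steps does not depend on the sizes of the normalizing constants. Theorem 4.2 shows that the hidden mass is also a lower bound on the error of every *equilibrium scheme* (Definition 4.2). Such a scheme may know the exact weights, use an interacting population, or be impossible to implement. One consequence of Theorem 4.1 is that, for reversible kernels, finding the exact weights is at most polynomially harder than confirming them with a sufficiently strict flat histogram test (Proposition 4.1(d)).

These results concern the modified algorithm. Example 1 shows that the original one has no such guarantee. Example 2 shows that the restriction to equilibrium schemes cannot simply be dropped.

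Several ingredients have precedents. Adaptation at regeneration times is due to Gilks, Roberts and Sahu (1998). Tours of simulated tempering were used by Geyer and Thompson (1995) and analyzed by Biron-Lattes, Campbell and Bouchard-Côté (2023). Discounting small sets in conductance bounds goes back to Lovász and Simonovits (1993). A short or restarted walk is known to produce a slowly varying density even when it does not mix; see Andersen, Chung and Lang (2006) and Liu, Mohanty, Raghavendra, Rajaraman and Wu (2024). Definition 4.2 is a relative of the flows of Sinclair (1992), and settling one unknown per phase is the pattern of Tardos (1985). The point on which our argument turns is that restarts keep the WL weights *below* a fixed multiple of the exact ones. The Dirichlet form of the unknown ideal chain is then dominated by that of the chain being run, and the WL update forces the latter to be small.

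The algorithm is presented in Section 2 and some particular cases in Section 3. The results are stated in Section 4 and discussed in Section 5. Proofs are in Section 6.

## 2. The Wang-Landau Algorithm with Restarts

Let $\mathcal X$ be a measurable space that is the disjoint union of strata $\mathcal X_0,\dots,\mathcal X_d$, $d\ge1$, and let $I(x)$ be the index of the stratum of $x$. Let $h$ be a finite measure on $\mathcal X$ with $\theta^*(j)=h(\mathcal X_j)>0$, and let $\pi_j$ be the normalized restriction of $h$ to $\mathcal X_j$. Only ratios matter, so we scale $h$ to have $\theta^*(0)=1$. We want to estimate $\theta^*$ and to sample from the $\pi_j$.

A *weight vector* is a $\theta\in(0,\infty]^{d+1}$ with $\theta(0)=1$. Stratum $j$ is *closed* if $\theta(j)=\infty$ and *open* otherwise. Put

$$m_\theta(dx)=\frac{h(dx)}{\theta(I(x))},\qquad \pi_\theta=\frac{m_\theta}{m_\theta(\mathcal X)}.$$

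A star marks the objects associated with $\theta^*$, which we call *ideal*. Thus $m^*=\sum_j\pi_j$ and $\pi^*=m^*/(d+1)$.

Two Markov kernels are given. The kernel $K$ never changes the stratum and leaves each $\pi_j$ invariant. It need not be reversible, and it can be the identity. The kernel $Q$ is an arbitrary proposal. As in Tierney (1998), write $h(dx)Q(x,dy)=q(x,y)\Lambda(dx,dy)$ with $\Lambda$ symmetric. The Hastings ratio is $r(x,y)=q(y,x)/q(x,y)$, taken to be $0$ where $q(x,y)=0$. Our assumptions are the following.

**(A1)** We can draw independently from $\pi_0$.

**(A2)** We can simulate the following kernel $P_\theta$ on the open strata. From $x$, with probability $1/2$, move according to $K$. Otherwise draw $y\sim Q(x,\cdot)$ and $U$ uniform on $(0,1)$, compute

$$V=\theta(I(x))\,r(x,y)/U,$$

and move to $y$ if $V\ge\theta(I(y))$. If $V<\theta(I(y))$, stay at $x$.

The second step is the usual Metropolis-Hastings rule. We call $V$ the *level* of the proposal. The flow of $P_\theta$, rejections excluded, is

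$$J_\theta(dx,dy)=\frac12m_\theta(dx)K(x,dy)+\frac12\min\Big\{\frac{q(x,y)}{\theta(I(x))},\frac{q(y,x)}{\theta(I(y))}\Big\}\Lambda(dx,dy).$$

The second term is symmetric, so $m_\theta P_\theta=m_\theta$. For bounded $f$, the Dirichlet form is

$$\mathcal E_\theta(f)=\frac12\int(f(x)-f(y))^2J_\theta(dx,dy)=m_\theta(f^2)-m_\theta(fP_\theta f).\tag{2.1}$$

The formula for $J_\theta$ shows that, for any constant $C$,

$$\theta\le C\theta'\quad\Longrightarrow\quad J_{\theta'}\le CJ_\theta\ \text{ and }\ \mathcal E_{\theta'}\le C\mathcal E_\theta.\tag{2.2}$$

Fix an integer $L\ge1$. A *$\theta$-tour* is obtained by drawing $Y_0\sim\pi_0$ and running $P_\theta$ for

$$\sigma=\min\big\{L,\ \inf\{t\ge1:Y_t\in\mathcal X_0\}\big\}$$

transitions. We write $N(f)=\sum_{t<\sigma}f(Y_t)$ and $N(j)=N(\mathbf 1_{\mathcal X_j})$. Then $N(0)=1$ and $\sum_jN(j)=\sigma\le L$.

The user chooses an effort $T\ge1$ and tolerances $\varepsilon,\delta\in(0,1)$. The other parameters are

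$$\beta=22+2\log_2\frac{d^3T}{\varepsilon^2\delta},\quad L=\lceil60dT\rceil,\quad\gamma=\frac1{\beta L},\quad A=2^\beta,\quad n=\big\lceil L\beta(\beta+16\varepsilon^{-2})\big\rceil.\tag{2.3}$$

**Algorithm 2.1.** (One sweep). *Let $\ell(1),\dots,\ell(d)\in[0,\infty)$ be given. Set $\theta_0(j)=\ell(j)$ if $\ell(j)>0$, and $\theta_0(j)=\infty$ otherwise. For $k=1,\dots,n$:*

(i) *run a $\theta_{k-1}$-tour, with length $\sigma_k$ and counts $N_k$;*

(ii) *for each open $j\ge1$, compute $\theta'_k(j)=\theta_{k-1}(j)\big(1+\gamma(N_k(j)-1)\big)$;*

(iii) *set $\theta_k(j)=\theta'_k(j)$ if $j$ is open and $\theta'_k(j)\le A\ell(j)$, and set $\theta_k(j)=\infty$ otherwise.*

*Return the weighted empirical measure*

$$\hat h(f)=\frac1n\sum_{k=1}^n\ \sum_{j:\,\theta_{k-1}(j)<\infty}\theta_{k-1}(j)\,N_k(f\mathbf 1_{\mathcal X_j}).$$

*Also return, for each $j\ge1$, the largest level $W(j)$ of any proposal into $\mathcal X_j$, accepted or not, with $W(j)=0$ if there was none.*

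**Algorithm 2.2.** (The restarted Wang-Landau algorithm). *Set $\ell\equiv0$.*

(i) *Repeat $d+1$ times: run Algorithm 2.1, then replace each $\ell(j)$ by $\max\{\ell(j),W(j)/A\}$.*

(ii) *For each $j\ge1$, select a sweep in which $\hat h(\mathcal X_j)$ is largest. Return this value as $\hat\theta(j)$, the normalized restriction $\hat\pi_j$ of that $\hat h$ to $\mathcal X_j$, and a draw $\hat X_j\sim\hat\pi_j$.*

If $\hat\theta(j)=0$, then $\hat\pi_j$ is the point mass at a failure symbol $\dagger$. All functions are set to $0$ at $\dagger$.

**Remark 2.1.**

1. With $\rho=\gamma/(1-\gamma)$, the factor in step (ii) of Algorithm 2.1 equals $(1+\rho N_k(j))/(1+\rho N_k(0))$. This is the update of Atchadé and Liu (2010), applied once per tour and normalized by the weight of $\mathcal X_0$. Likewise $\hat h$ is the analogue of their importance sampling estimator.

2. The numbers $\ell(j)$ serve as lower bounds for $\theta^*(j)$. They are read from proposal levels and can jump by arbitrarily large factors between sweeps. The usual recursion with bounded step-sizes, started from equal weights, needs a number of iterations at least proportional to $\max_j|\log\theta^*(j)|$.

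## 3. Some Applications

### 3.1. Multicanonical sampling

Let $\mathcal X$ be a finite graph of maximum degree $\Delta$, for instance a set of spin configurations joined by single flips. Let the strata be the energy levels, of sizes $g_0,\dots,g_d$, and let $h$ be proportional to counting measure. Then $\theta^*(j)=g_j/g_0$ is the relative density of states. Take $K$ to be the identity, and let $Q$ propose each neighbor with probability $1/\Delta$ and stay put otherwise. For neighbors $x$ and $y$,

$$J^*(\{(x,y)\})=\frac1{2\Delta}\min\Big\{\frac1{g_{I(x)}},\frac1{g_{I(y)}}\Big\}.\tag{3.1}$$

Some level contains at least a fraction $1/(d+1)$ of all configurations. If it is taken as $\mathcal X_0$, then (A1) is met by rejection from the uniform distribution.

### 3.2. Simulated tempering

Let $h_0,\dots,h_d$ be equivalent finite measures on a space $\Sigma$, and let $h$ equal $h_j$ on $\mathcal X_j=\Sigma\times\{j\}$. In Bayesian work $h_0$ is the prior and $h_j$ is the prior times a power of the likelihood, so that $\theta^*(d)$ is the evidence. Let $K$ act at level $j$ by a $\pi_j$-invariant kernel $K_j$. Let $Q$ propose $(x,j-1)$ and $(x,j+1)$ with probability $1/2$ each, staying put if the proposed level does not exist. The ideal flow includes

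$$\tfrac12\pi_j(dx)K_j(x,dy)\ \text{ within level }j,\qquad\tfrac14(\pi_j\wedge\pi_{j\pm1})(dx)\ \text{ from }(x,j)\text{ to }(x,j\pm1).\tag{3.2}$$

### 3.3. Trans-dimensional MCMC

Let $\mathcal X_j$ be the parameter space of model $j$, and let $h$ be proportional there to its prior times its likelihood. Let $Q$ be a reversible jump proposal and $K$ any within-model sampler. Then $\theta^*(j)$ is the Bayes factor of model $j$ against model $0$. Assumption (A1) asks for one model whose posterior can be sampled, such as a conjugate null model.

**Example 1.** Take $\mathcal X_0=\{o\}$, $\mathcal X_1=\{a,z\}$ and a small $\eta\in(0,1)$. Let $h(o)=1$, $h(a)=\eta^{-2}$ and $h(z)=\eta^{-1}$. Let $K$ be the identity, and

$$Q(o,a)=Q(o,z)=\tfrac12,\qquad Q(a,o)=1,\qquad Q(z,o)=\eta=1-Q(z,z).$$

The point $z$ is a trap with $\pi_1(z)<\eta$. Whatever the weights, the chain leaves it with probability at most $\eta/2$ per step. Hence $P_\theta$ has spectral gap at most $\eta$ for every finite $\theta$.

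Start the usual WL algorithm at $o$ with equal weights and any step-sizes. It enters $z$ at the first step with probability $1/4$. So, with probability at least $1/8$, its first $\lfloor1/\eta\rfloor$ draws all equal $z$. We will see that Algorithm 2.2 solves this problem, up to the error $\eta$, at a cost that does not depend on $\eta$.

## 4. Some Theoretical Results

The following quantity takes the place of a mixing time.

**Definition 4.1.** A measurable function $v:\mathcal X\to[0,1]$ is a *$T$-barrier* if $v=0$ on $\mathcal X_0$ and $\mathcal E^*(v)\le1/T$. The *hidden mass* of stratum $j$ is

$$b_j(T)=\sup\{\pi_j(v):v\text{ is a }T\text{-barrier}\}.$$

The basic example of a barrier is the indicator of a set $D$, disjoint from $\mathcal X_0$, whose ideal outflow $\Phi(D)=J^*(D\times D^c)=\mathcal E^*(\mathbf 1_D)$ is at most $1/T$. The function $b_j$ is non-increasing. It involves only the ideal chain, and none of the badly weighted chains met during learning.

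### 4.1. Accuracy

We write $\|\mu-\nu\|=\sup_D|\mu(D)-\nu(D)|$.

**Theorem 4.1.** *Assume* (A1–2), *and run Algorithm 2.2 with $T\ge1$ and $\varepsilon,\delta\in(0,1)$.*

(i) *On every sample path, the algorithm makes at most $900\,d^3T\beta(\beta+16\varepsilon^{-2})$ transitions, and at most as many draws from $\pi_0$.*

(ii) *Let $f:\mathcal X\to[0,1]$ be measurable. With probability at least $1-\delta$, for all $j=1,\dots,d$,*

$$1-b_j(T)-\varepsilon\le\frac{\hat\theta(j)}{\theta^*(j)}\le1+\varepsilon,\qquad|\hat\pi_j(f)-\pi_j(f)|\le b_j(T)+2\varepsilon.\tag{4.1}$$

(iii) *For all $j=1,\dots,d$, $\ \|\mathrm{Law}(\hat X_j)-\pi_j\|\le b_j(T)+2\varepsilon+\delta$.*

**Proof.** See Section 6.2.

The upper bound on $\hat\theta(j)$ does not involve $b_j(T)$. Thus $\hat\theta(j)/(1+\varepsilon)$ is a valid lower confidence bound for $\theta^*(j)$ however poor the kernels are.

### 4.2. Bounding the hidden mass

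**Proposition 4.1.** *Let $j\ge1$, and let $t\ge1$ be an integer.*

(a) *Let $\phi>0$ and $\varepsilon\in(0,1)$. Suppose that $\pi_j(D)\le\varepsilon$ for every $D$ disjoint from $\mathcal X_0$ with $\Phi(D)\le\phi$. Then $b_j(T)\le2\varepsilon$ for $T\ge(d+1)/(\varepsilon\phi)^2$.*

(b) *Suppose that the ideal chain satisfies a Poincaré inequality with constant $g>0$, that is, $\mathcal E^*(f)\ge g(d+1)\mathrm{Var}_{\pi^*}(f)$ for all bounded $f$. Then $b_j(T)\le\sqrt{2/(gT)}$.*

*For the last two statements, assume that $K$ is reversible with respect to each $\pi_i$.*

(c) *Let $\theta$ be any finite weight vector, and let $\tau$ be the hitting time of $\mathcal X_0$ for the chain $P_\theta$ started from $\pi_j$. Then*

$$b_j(T)\le\Pr(\tau>t)+\sqrt{\frac{2t}{T\pi_\theta(\mathcal X_j)}}.$$

(d) *Start the ideal chain from $\pi_0$. Suppose that the expected fraction of the times $0,\dots,t-1$ that it spends in $\mathcal X_0$ is at most $(1+c)/(d+1)$, where $c\ge0$. Then $b_j(T)\le(d+1)\big(c+2\sqrt{t/T}\big)$.*

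**Proof.** See Section 6.1.

By (a), the algorithm can be defeated only by a bottleneck that hides a substantial part of $\pi_j$. By (c), in the reversible case, $b_j(T)\to0$ as soon as $\mathcal X_0$ is hit almost surely from $\pi_j$. No compactness or drift condition is needed for this.

Part (d) concerns the flat histogram test. Suppose that a user who is handed $\theta^*$ would see, on average, a histogram that is flat to relative tolerance $c=\varepsilon/(d+1)$ after $t$ steps. Then $T=4t(d+1)^2/\varepsilon^2$ gives $b_j(T)\le2\varepsilon$ for every $j$. Algorithm 2.2 therefore finds $\theta^*$ to relative error $3\varepsilon$ at a cost nearly linear in $t$.

In Example 1, $J^*(\{(o,a)\})=J^*(\{(a,o)\})=1/4$. Every $T$-barrier thus has $v(a)\le2/\sqrt T$, and $b_1(T)\le\eta+2/\sqrt T$.

### 4.3. Universality

We now turn to other methods that use the same moves. We describe a method by its output and by the moves that link the output to the reference stratum.

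**Definition 4.2.** An *equilibrium scheme* for stratum $j$ with *load* $B\ge1$ consists of a random point $\xi\in\mathcal X_j\cup\{\dagger\}$ and a random finite list $G$ of pairs $(x,y)\in\mathcal X^2$, defined on the same probability space, such that

(a) if $\xi\ne\dagger$, then $\xi$ is connected to a point of $\mathcal X_0$ by a chain of pairs of $G$, orientation being ignored;

(b) for every measurable $D\subset\mathcal X^2$, the expected number of pairs of $G$ in $D$ is at most $BJ^*(D)$.

Its *error* is $\|\mathrm{Law}(\xi)-\pi_j\|$.

Nothing is assumed about how $(\xi,G)$ is generated. A scheme may set $\xi=\dagger$ and $G=\emptyset$ on any event, even one that could not be recognized in practice. This adds at most the probability of that event to the error.

For a first example, take $C\ge1$ and weights with $\theta\ge\theta^*/C$. Run $P_\theta$ for $t$ steps from $\pi_0$, and return any visited point of $\mathcal X_j$, or $\dagger$ if there is none. The law of each state is at most $m_\theta$, so by (2.2) the load is at most $Ct$. The case $C=1$ includes the sampler that knows the exact weights.

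**Theorem 4.2.** *Assume* (A1–2). *Suppose that an equilibrium scheme for stratum $j$ with load $B$ and error at most $e_0$ exists. Let $T=2(d+1)B^2/\varepsilon^2$. Then $b_j(T)\le e_0+\varepsilon$. Consequently, Algorithm 2.2 with this $T$ satisfies*

$$\|\mathrm{Law}(\hat X_j)-\pi_j\|\le e_0+3\varepsilon+\delta,\qquad\Pr\Big(1-e_0-2\varepsilon\le\frac{\hat\theta(j)}{\theta^*(j)}\le1+\varepsilon\Big)\ge1-\delta.$$

*It makes $O\big(d^4B^2\varepsilon^{-4}\log^2(2dB/(\varepsilon\delta))\big)$ transitions, where the implied constant is absolute.*

**Proof.** See Section 6.3.

The algorithm is told nothing about the scheme except $B$. Some restriction on the competitor is unavoidable, because a weight vector can encode the solution of a hard search problem.

**Example 2.** Let $\mathcal X$ consist of the binary tree of depth $m$ and one more point $z$, attached to a secret leaf $s=(s_1,\dots,s_m)$. The root is $\mathcal X_0$, and $\{z\}$ is a stratum. The vertices of depth $k$ with last bit $a$ form a stratum $(k,a)$. Take $h$, $K$ and $Q$ as in Section 3.1, with $\Delta=3$.

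Close the strata $(k,1-s_k)$ and give weight one to the others. Then $P_\theta$, started at the root, is a lazy walk on a path, and it reaches $z$ in $O(m^2)$ expected steps. On the other hand, a method that learns about the instance only through proposals must propose from $s$ before it sees $z$. For uniformly chosen $s$, it succeeds within $t$ proposals with probability at most $t2^{-m}$.

### 4.4. Application to multicanonical sampling

For spin systems, the mere existence of well-spread paths yields an algorithm for the density of states.

**Corollary 4.1.** *In the setting of Section 3.1, assume* (A1) *and let $C\ge1$. Suppose that there is a random path in the graph, from $\mathcal X_0$ to a point $\xi\in\mathcal X_j$, that visits each $x$ with probability at most $C/g_{I(x)}$. Then the conclusions of Theorem 4.2 hold with $B=2\Delta C$ and $e_0=\|\mathrm{Law}(\xi)-\pi_j\|$.*

The path need not be Markovian, monotone in the energy, or computable. The energy levels need not be connected.

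### 4.5. Application to simulated tempering

Consider the ladder of Section 3.2, and two population methods built from the same kernels $K_j$.

*Sequential Monte Carlo* starts with $M$ independent draws from $\pi_0$ and with $\hat Z_0=1$. At level $j\ge1$ it weights the particles by $dh_j/dh_{j-1}$ and multiplies $\hat Z_{j-1}$ by the mean weight to obtain $\hat Z_j$. It then resamples multinomially and applies $s\ge1$ steps of $K_j$ to each particle.

*Parallel tempering* keeps one replica at each level. In each round it applies every $K_j$ once and, following a deterministic schedule, attempts at most one Metropolis swap for each pair of adjacent levels. The non-reversible even-odd schedule is included.

**Corollary 4.2.** *In the setting of Section 3.2, assume* (A1). *The conclusions of Theorem 4.2 hold for $j=d$ in each of the following cases.*

(i) *For some $C\ge1$, sequential Monte Carlo satisfies $\Pr(\hat Z_i\ge\theta^*(i)/C\text{ for all }i)\ge1-\eta$, and the law of a final particle is within $\eta'$ of $\pi_d$. Here $B=4MsC$ and $e_0=\eta+\eta'$.*

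(ii) *Parallel tempering is run for $t\ge1$ rounds from its stationary law $\pi_0\otimes\dots\otimes\pi_d$, and the replica that ends at level $d$ has visited level $0$ with probability at least $1-\eta$. Here $B=4t$ and $e_0=\eta$.*

Both corollaries are proved in Section 6.3.

## 5. Discussion and Open Problems

Under (A1–2), the restarted WL algorithm has a deterministic bound on its running time and, with high probability, does not substantially overestimate any normalizing constant. Its remaining error is bounded by the hidden mass, which no equilibrium scheme of polynomially related load can reach either. For this version of the algorithm, stability on unbounded spaces is automatic in a one-sided form: no stratum is visited more than six times as often as the reference stratum (Lemma 6.2). We have not analyzed the flatness-driven step-sizes of the original algorithm.

Three questions remain. The first is the correct power of $d$ in Theorem 4.1. We have not optimized it, and the constants in (2.3) are not meant as practical settings. The second is whether (A1) can be replaced by a single good starting point. The third concerns methods that work far from equilibrium, such as annealed importance sampling (Neal (2001)). They can pass through regions of negligible ideal mass, and Theorem 4.2 then gives no useful comparison. Example 2 rules out an algorithm that matches every competitor, but there may be natural classes larger than that of Definition 4.2.

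## 6. Proofs

The key step is Proposition 6.1. It states that a sweep is either accurate, or ends with a good lower bound for a stratum that did not have one before.

### 6.1. Proof of Proposition 4.1

Let $v$ be a $T$-barrier. Since $J^*(\mathcal X^2)\le d+1$, the Cauchy-Schwarz inequality gives

$$\int|v(x)-v(y)|\,J^*(dx,dy)\le\sqrt{2(d+1)/T}.\tag{6.1}$$

(a) The integral $\int_0^1\Phi(\{v>s\})\,ds$ is half the left side of (6.1), so it is less than $\varepsilon\phi$. Hence $\Phi(\{v>s\})\le\phi$ for some $s\in(0,\varepsilon)$. For this $s$, $\pi_j(v)\le s+\pi_j(v>s)\le2\varepsilon$.

(b) Let $a=\pi^*(v)$. Keeping only the strata $0$ and $j$,

$$(d+1)\mathrm{Var}_{\pi^*}(v)\ge a^2+(\pi_j(v)-a)^2\ge\tfrac12\pi_j(v)^2.$$

The left side is at most $1/(gT)$.

(c) Let $R=\mathbf 1_{\mathcal X_0^c}P_\theta\mathbf 1_{\mathcal X_0^c}$, a self-adjoint contraction of $L^2(m_\theta)$. Since $v$ vanishes on $\mathcal X_0$, we have $\langle v,v-Rv\rangle=\mathcal E_\theta(v)$. Since $\theta^*\le m_\theta(\mathcal X)\,\theta$, (2.2) gives $\mathcal E_\theta(v)\le m_\theta(\mathcal X)/T$. Now $(1-\lambda^t)^2\le2t(1-\lambda)$ on $[-1,1]$. By the spectral theorem, $\|v-R^tv\|_2^2\le2t\,m_\theta(\mathcal X)/T$. Therefore

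$$\pi_j(v)\le\pi_j(R^tv)+\frac{\|v-R^tv\|_2}{m_\theta(\mathcal X_j)^{1/2}}\le\Pr(\tau>t)+\sqrt{\frac{2t}{T\pi_\theta(\mathcal X_j)}}.$$

(d) Work in $L^2(m^*)$. Let $f=\mathbf 1_{\mathcal X_0}-1/(d+1)$, so that $\|f\|_2\le1$. Let $S=\varphi(P^*)$, where $\varphi(\lambda)=t^{-1}\sum_{s<t}\lambda^s$. On $[-1,1]$ we have $0\le\varphi\le1$ and $(1-\varphi)^2\le t(1-\lambda)$. The hypothesis says that $\langle f,Sf\rangle\le c/(d+1)$. It follows that

$$\|Sf\|_2^2\le\frac c{d+1},\qquad\|v-Sv\|_2^2\le\frac tT.$$

Put $a=\pi^*(v)$. Then $a=-\langle v,f\rangle$ and $\|v\|_2^2\le(d+1)a$, so

$$a\le|\langle v,Sf\rangle|+|\langle v-Sv,f\rangle|\le\sqrt{ca}+\sqrt{t/T}.$$

As $\sqrt{ca}\le(c+a)/2$, we get $a\le c+2\sqrt{t/T}$. Finally, $\pi_j(v)\le(d+1)a$. ∎

### 6.2. Proof of Theorem 4.1

We begin with a single tour. The first lemma says that if tours are short on average, then their occupation density has small energy.

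**Lemma 6.1.** *For every weight vector $\theta$ there is a function $u_\theta:\mathcal X\to[0,1]$, equal to $1$ on $\mathcal X_0$, such that a $\theta$-tour satisfies*

$$\mathrm E\,N(f)=m_\theta(u_\theta f)\ \text{ for all }f\ge0,\qquad\mathcal E_\theta(u_\theta)\le\mathrm E(\sigma)/L.$$

**Proof.** Let $\nu_0=\pi_0$, and let $\nu_{t+1}$ be the restriction of $\nu_tP_\theta$ to $\mathcal X_0^c$. Put $\mu_t=\nu_0+\dots+\nu_{t-1}$. Then $\mathrm E\,N(f)=\mu_L(f)$, and

$$\mu_{t+1}=\pi_0+(\mu_tP_\theta)|_{\mathcal X_0^c}.$$

The measure $m_\theta$ is invariant, and its restriction to $\mathcal X_0$ is $\pi_0$. By induction, $\mu_t\le m_\theta$ for all $t$. Hence $\mu=\mu_L$ has a density $u=u_\theta$ with respect to $m_\theta$, which we can take to lie in $[0,1]$ and to equal $1$ on $\mathcal X_0$.

Let $\alpha=\nu_L(\mathcal X)$. The restriction of $\mu P_\theta$ to $\mathcal X_0^c$ is $\mu-\pi_0+\nu_L$. Since $\mu P_\theta$ and $\mu$ have the same total mass, $\mu P_\theta(\mathcal X_0)=1-\alpha$. Thus

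$$\mu P_\theta(u)=(1-\alpha)+\mu(u)-1+\nu_L(u).$$

By (2.1), $\mathcal E_\theta(u)=\mu(u)-\mu P_\theta(u)=\alpha-\nu_L(u)\le\alpha$. Finally, $\alpha\le\Pr(\sigma=L)\le\mathrm E(\sigma)/L$. ∎

The WL update forces the tours to be short on average.

**Lemma 6.2.** *For every input $\ell$ and on every sample path of a sweep, $\sum_kN_k(j)\le6n$ for each $j\ge1$. Hence $\sum_k\sigma_k\le7dn$.*

**Proof.** If $\ell(j)=0$, the stratum is never visited. Otherwise, let $\kappa\le n$ be the last tour during which it is open. Then $\theta_{\kappa-1}(j)\le A\ell(j)$. As $\gamma L\le1$, we get $\theta'_\kappa(j)\le2A\ell(j)$.

We have $1+\gamma(N-1)\ge(1-\gamma)(1+\gamma N)$. Also $\log(1-\gamma)\ge-2\gamma$, and $\log(1+\gamma N)\ge\gamma N/2$ for $0\le N\le L$. Since $\theta_0(j)=\ell(j)$,

$$-2\gamma n+\frac\gamma2\sum_{k\le\kappa}N_k(j)\le\log(2A)=(\beta+1)\log2\le\beta\le\gamma n.$$

This proves the first claim, because $N_k(j)=0$ for $k>\kappa$. The second follows from $N_k(0)=1$. ∎

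From now on we consider a sweep with a fixed input $\ell\le\theta^*$. For the analysis only, we attach to tour $k$ a *shadow tour*, run with the finite weights

$$\tilde\theta_{k-1}=\min\{\theta_{k-1},4\theta^*\}.$$

The two tours start at the same point. They use the same coin tosses, $K$-moves, proposals and uniforms until they first make different acceptance decisions, and they continue independently afterwards. Tildes refer to shadow tours.

Let $\mathcal F_k$ be generated by the first $k$ tours of both kinds, and write $\mathrm E_k$ for conditional expectation given $\mathcal F_k$. Given $\mathcal F_{k-1}$, the real tour is a $\theta_{k-1}$-tour and the shadow tour is a $\tilde\theta_{k-1}$-tour. For fixed $\ell$ the weights take finitely many values, so the dependence of $u_\theta$ on $\theta$ raises no question of measurability.

**Lemma 6.3.** *Let $\Omega_1$ be the event that $\theta'_k(j)\le4\theta^*(j)$ whenever $\theta'_k(j)$ is computed. Let $\Omega_2$ be the event that $W(j)\le A\theta^*(j)$ for all $j\ge1$. Then*

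$$\Pr(\Omega_1^c)\le4dn2^{-\beta},\qquad\Pr(\Omega_2^c)\le\tfrac12dn2^{-\beta}.$$

**Proof.** Fix $j$ with $\ell(j)>0$. Let $s_0=\ell(j)/\theta^*(j)\le1$. Let $s_k=\theta'_k(j)/\theta^*(j)$ if $j$ is open during tour $k$, and $s_k=s_{k-1}$ otherwise. In the open case, $\beta\gamma=1/L$ and convexity give

$$\Big(\frac{s_k}{s_{k-1}}\Big)^\beta\le e^{(N_k(j)-1)/L}\le e^{-1/L}\Big(1+(e-1)\frac{N_k(j)}L\Big),$$

while Lemma 6.1 gives $\mathrm E_{k-1}N_k(j)\le1/s_{k-1}$. If $s_{k-1}\ge2$, it follows that $\mathrm E_{k-1}s_k^\beta\le s_{k-1}^\beta$. If $s_{k-1}<2$, then $s_k^\beta\le e2^\beta$.

So $s_k^\beta+(n-k)e2^\beta$, $0\le k\le n$, is a non-negative supermartingale. By the maximal inequality,

$$\Pr\big(\max_ks_k>4\big)\le(1+ne2^\beta)4^{-\beta}\le4n2^{-\beta}.$$

Summing over $j$ proves the first bound.

Next, the expected occupation measure of a $\theta$-tour is at most $m_\theta$. The expected number of its proposals into $\mathcal X_j$ with level at least $w$ is therefore at most

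$$\frac12\int_{y\in\mathcal X_j}m_\theta(dx)Q(x,dy)\frac{\theta(I(x))r(x,y)}w\le\frac1{2w}\int_{y\in\mathcal X_j}q(y,x)\Lambda(dx,dy)=\frac{\theta^*(j)}{2w}.$$

Here $x$ ranges over the open strata in the first integral, and the equality uses the symmetry of $\Lambda$. Take $w=A\theta^*(j)$, and sum over the $n$ tours and the $d$ strata. ∎

We also need a standard martingale form of the Chernoff bound.

**Lemma 6.4.** *Let $\zeta_1,\dots,\zeta_n\in[0,1]$ be adapted, let $p_k=\mathrm E_{k-1}\zeta_k$, and let $\lambda\in(0,1]$. Each of the inequalities*

$$\sum_k\zeta_k\le(1+\lambda)\sum_kp_k+\frac\beta\lambda,\qquad\sum_k\zeta_k\ge(1-\lambda)\sum_kp_k-\frac\beta\lambda$$

*fails with probability at most $e^{-\beta}$.*

**Proof.** For $\zeta\in[0,1]$ we have $e^{\pm\lambda\zeta}\le1+(\pm\lambda+\lambda^2)\zeta$. So $\exp\{\pm\lambda\sum_{i\le k}\zeta_i-(\pm\lambda+\lambda^2)\sum_{i\le k}p_i\}$ is a supermartingale. Apply Markov's inequality. ∎

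Call a stratum $j\ge1$ *settled* if $A\ell(j)\ge4\theta^*(j)$. The algorithm does not know which strata are settled.

**Proposition 6.1.** *Let $\ell\le\theta^*$, and let $f:\mathcal X\to[0,1]$ be measurable. With probability at least $1-5dn2^{-\beta}$, a sweep has the following three properties.*

(i) *$W(j)\le A\theta^*(j)$ for all $j\ge1$.*

(ii) *$\hat h(g\mathbf 1_{\mathcal X_j})\le\theta^*(j)(\pi_j(g)+\varepsilon)$ for all $j\ge1$ and $g\in\{1,f,1-f\}$.*

(iii) *Either $W(j)\ge4\theta^*(j)$ for some stratum $j$ that is not settled, or*

$$\hat h(\mathcal X_j)\ge\theta^*(j)\big(1-b_j(T)-\varepsilon\big)\quad\text{for all }j\ge1.\tag{6.2}$$

**Proof.** Put $u_k=u_{\tilde\theta_{k-1}}$ and $\bar u=n^{-1}\sum_ku_k$. We apply Lemma 6.4 to three families of variables. In the first two we take $\lambda=\varepsilon/2$, so that $4L\beta/(n\lambda)\le\varepsilon/2$ by (2.3).

First, let $\zeta_k=\tilde\theta_{k-1}(j)N_k(g\mathbf 1_{\mathcal X_j})/(4L\theta^*(j))$. This is $0$ if $j$ is closed. If $j$ is open, then $\tilde\theta_{k-1}\le\theta_{k-1}$ and Lemma 6.1 give $p_k\le\pi_j(g)/(4L)$. The upper bound in Lemma 6.4 yields

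$$\frac1n\sum_k\tilde\theta_{k-1}(j)N_k(g\mathbf 1_{\mathcal X_j})\le\theta^*(j)\big(\pi_j(g)+\varepsilon\big).\tag{6.3}$$

Second, let $\zeta_k=\tilde\theta_{k-1}(j)\tilde N_k(j)/(4L\theta^*(j))$. By Lemma 6.1, $p_k=\pi_j(u_k)/(4L)$. The lower bound yields

$$\frac1n\sum_k\tilde\theta_{k-1}(j)\tilde N_k(j)\ge\theta^*(j)\big(\pi_j(\bar u)-\varepsilon\big).\tag{6.4}$$

Third, let $\zeta_k=\tilde\sigma_k/L$ and $\lambda=1/2$. Since $4\beta L\le n$, the lower bound yields

$$\sum_k\mathrm E_{k-1}\tilde\sigma_k\le2\sum_k\tilde\sigma_k+n.\tag{6.5}$$

These are $4d+1$ inequalities in all. By Lemma 6.3, they hold together with $\Omega_1$ and $\Omega_2$ outside an event of probability at most $(4.5dn+4d+1)2^{-\beta}\le5dn2^{-\beta}$. We work outside this event.

Property (i) is $\Omega_2$. On $\Omega_1$, and because $\ell\le\theta^*$, we have $\tilde\theta_{k-1}(j)=\theta_{k-1}(j)$ whenever $j$ is open during tour $k$. Hence (6.3) is property (ii). For (iii) there are two cases.

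*Case 1: some tour and its shadow make different decisions.* Up to the first such decision, both tours move in open strata, where their weights agree. They therefore compute the same level $V$. The decisions can differ only if the proposal is into a closed stratum $j$ and $V\ge\tilde\theta_{k-1}(j)=4\theta^*(j)$. Thus $W(j)\ge4\theta^*(j)$.

Since $j$ is closed, either $\ell(j)=0$, or $A\ell(j)<\theta'_i(j)\le4\theta^*(j)$ for some $i$. In both situations $j$ is not settled.

*Case 2: every tour coincides with its shadow.* By Lemma 6.2, $\sum_k\tilde\sigma_k\le7dn$. The right side of (6.5) is then at most $15dn$. Using in turn the convexity of $\mathcal E^*$, (2.2) with $\tilde\theta_{k-1}\le4\theta^*$, and Lemma 6.1, we obtain

$$\mathcal E^*(\bar u)\le\frac1n\sum_k\mathcal E^*(u_k)\le\frac4n\sum_k\mathcal E_{\tilde\theta_{k-1}}(u_k)\le\frac4{nL}\sum_k\mathrm E_{k-1}\tilde\sigma_k\le\frac{60d}L\le\frac1T.$$

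So $1-\bar u$ is a $T$-barrier, and $\pi_j(\bar u)\ge1-b_j(T)$ for every $j\ge1$. In the present case the left side of (6.4) equals $\hat h(\mathcal X_j)$. This proves (6.2). ∎

We can now prove Theorem 4.1. By (2.3), $n\le62\,dT\beta(\beta+16\varepsilon^{-2})$. By Lemma 6.2, the $d+1$ sweeps make at most $14d^2n$ transitions. Each tour uses one draw from $\pi_0$ and at least one transition. This proves (i).

Call a sweep *regular* if it has the three properties of Proposition 6.1. Initially $\ell=0\le\theta^*$, and a regular sweep preserves the inequality $\ell\le\theta^*$ by its first property. Apply Proposition 6.1 to each sweep, conditionally on the earlier ones. The probability that some sweep is not regular is at most

$$10d^2n2^{-\beta}\le1240\,\frac{d^3T}{\varepsilon^2}\,\beta^22^{-\beta}\le1240\,\frac{d^3T}{\varepsilon^2}\,2^{-\beta/2}\le\delta.$$

Here we used $\beta\ge22$, which gives $\beta+16\varepsilon^{-2}\le2\beta\varepsilon^{-2}$ and $\beta^2\le2^{\beta/2}$.

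Suppose that all sweeps are regular. Whenever the first alternative of Proposition 6.1(iii) occurs, the update of $\ell$ settles a new stratum. A settled stratum stays settled, because $\ell$ never decreases. So this alternative occurs at most $d$ times, and at least one of the $d+1$ sweeps satisfies (6.2). All sweeps satisfy Proposition 6.1(ii). As $\hat\theta(j)$ is the maximum over the sweeps, the bounds on $\hat\theta(j)$ in (4.1) follow.

The bound on $\hat\pi_j(f)$ is trivial if $b_j(T)+\varepsilon\ge1$. Otherwise $\hat\theta(j)>0$ and, for $g\in\{f,1-f\}$,

$$\hat\pi_j(g)\big(1-b_j(T)-\varepsilon\big)\le\hat\pi_j(g)\frac{\hat\theta(j)}{\theta^*(j)}\le\pi_j(g)+\varepsilon.$$

Hence $\hat\pi_j(g)\le\pi_j(g)+b_j(T)+2\varepsilon$ for both choices of $g$. This completes the proof of (ii).

Finally, apply (ii) to $f=\mathbf 1_D$ with $D\subset\mathcal X_j$. It gives

$$\Pr(\hat X_j\in D)=\mathrm E\,\hat\pi_j(D)\ge\pi_j(D)-b_j(T)-2\varepsilon-\delta.$$

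Since $\pi_j$ is carried by $\mathcal X_j$, taking the supremum over $D$ proves (iii). ∎

### 6.3. Proofs of Theorem 4.2 and its corollaries

**Proof of Theorem 4.2.** Let $v$ be a $T$-barrier. If $\xi\ne\dagger$, a shortest chain from $\mathcal X_0$ to $\xi$ uses each pair of $G$ at most once. Since $v$ vanishes on $\mathcal X_0$ and at $\dagger$, we always have

$$v(\xi)\le\sum_{(x,y)\in G}|v(x)-v(y)|.$$

By Definition 4.2(b) and (6.1), $\mathrm E\,v(\xi)\le B\sqrt{2(d+1)/T}=\varepsilon$. As $0\le v\le1$, it follows that $\pi_j(v)\le\mathrm E\,v(\xi)+e_0\le\varepsilon+e_0$. This is the bound on $b_j(T)$. The remaining statements follow from Theorem 4.1. ∎

**Proof of Corollary 4.1.** Erase the loops of the path, and let $G$ list the edges that remain. A pair $(x,y)$ occurs at most once, and only if the original path visits both $x$ and $y$. Its probability is thus at most $C\min\{1/g_{I(x)},1/g_{I(y)}\}$. By (3.1), the load is at most $2\Delta C$. ∎

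**Proof of Corollary 4.2.** We use the fact that a measure dominated by both $c\pi_{i-1}$ and $c\pi_i$, for a constant $c$, is dominated by $c(\pi_{i-1}\wedge\pi_i)$.

(i) Let $X$ be any one particle at level $i$, after resampling and after any fixed number of $K_i$-steps. Then

$$\mathrm E\big[\hat Z_i\,g(X)\big]=h_i(g)\quad\text{for all }g\ge0.\tag{6.6}$$

This is the usual unbiasedness property (Del Moral (2004)), and it follows by induction. It is clear at level $0$. Resampling gives the expectation $h_{i-1}(g\,dh_i/dh_{i-1})=h_i(g)$, and a step of $K_i$ preserves the identity by invariance.

Let $\Omega_0$ be the event that $\hat Z_i\ge\theta^*(i)/C$ for all $i$. Outside $\Omega_0$, set $\xi=\dagger$ and $G=\emptyset$. On $\Omega_0$, let $\xi$ be a final particle. Let $G$ contain all the $K_i$-moves, and one pair $((x,i-1),(x,i))$ for each particle $x$ that has at least one offspring in the resampling at level $i$. The ancestry of $\xi$ gives Definition 4.2(a), and the error is at most $\eta+\eta'$.

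We have $\mathbf 1_{\Omega_0}\le C\hat Z_i/\theta^*(i)$ for every $i$. By (6.6), the $K_i$-moves in $G$ have expected counting measure at most $MsC\,\pi_i(dx)K_i(x,dy)$.

Now consider the transfer pairs into level $i$ with $x\in D$. Their number is at most the number of particles in $D$ before resampling, and also at most the number in $D$ after resampling. By (6.6), its expectation is at most both $MC\pi_{i-1}(D)$ and $MC\pi_i(D)$. Comparison with (3.2) shows that the load is at most $4MsC$.

(ii) Let $G$ contain all the $K_i$-moves and the two transfers made by each accepted swap. Let $\xi$ be the final state at level $d$ if its replica has visited level $0$, and $\xi=\dagger$ otherwise. The final state at level $d$ has law $\pi_d$, so the error is at most $\eta$.

Every elementary update preserves the product law. The $K_i$-moves therefore have expected counting measure $t\,\pi_i(dx)K_i(x,dy)$. A point transferred from level $i$ to level $i\pm1$ is the state at level $i$ before the swap and the state at level $i\pm1$ after it. For each attempted swap, the expected counting measure of this transfer is thus dominated by both $\pi_i$ and $\pi_{i\pm1}$. By (3.2), the load is at most $4t$. ∎
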